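# Steiner Points for k-Link Shortest Paths in Weighted Subdivisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Steiner points must be placed in a planar triangulation, before the weights and terminals are known, so that for every $k$ a $k$-link shortest path can be approximated by a path with fewer than $ck$ links whose vertices are Steiner points. We consider triangulations with $n$ vertices, angles bounded from below, and polynomially bounded coordinates and weights. Without a link bound, a near-linear number of points suffices. For points on edges and any fixed approximation factor greater than one, we prove that the worst-case number is $n^3$ for $c=2,3$ and $n^{9/4}$ for $c=4,5$, up to polylogarithmic factors. For every larger $c$ the exponent remains strictly above 2, and it tends to 2 as $c$ grows. Even if the points may lie anywhere, $n^{2-\eta}$ of them are needed, for all fixed $c$ and $\eta>0$.

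## 1 Introduction

In a weighted subdivision, a path pays for each unit of length the weight of the region in which it travels. The usual way to find an almost cheapest path is to place Steiner points on the edges and search a graph built on them. The points can be chosen from the geometry alone, so one small set serves all weights.

Suppose now that the path may have only $k$ links. Daescu, Mitchell, Ntafos, Palmer and Yap [4] observed that moving the ends of a link to nearby Steiner points can push the link into an expensive region. They therefore use Steiner *edges* as nodes, and join each pair of nodes by a link optimized for the given weights. We study whether a better placement of Steiner points could remove this dependence on the weights, and at what price.

**Related Work.** Mitchell and Papadimitriou [11] gave the first approximation scheme for weighted regions. Steiner point schemes are due to Aleksandrov et al. [1] and to Sun and Reif [12], whose placement is independent of the weights. With $\delta$ Steiner points per edge, the graph of [4] consists of $O((\delta n)^2)$ optimized links. It yields $(1+\varepsilon)$-approximations with $5k-2$ or $14k$ links, a bound later reduced to $2k-1$ [5].

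The closest lower bounds that we know concern unweighted domains given in advance. Kahan and Snoeyink [8] showed that restricting turns to an $N\times N$ grid can cost a factor $\Theta(\log N)$ in the number of links. Kostitsyna et al. [10] showed that restricting them to vertices can cost a linear factor. These results are about particular point sets, while ours apply to every set of a given size. De Berg et al. [2] trade Steiner points against the complexity of geodesic spanners.

**Our Results.** Fix an integer $c\ge2$, and let
$$h=\lfloor c/2\rfloor,\qquad \alpha_h=\frac{2}{2!+3!+\dots+(h+1)!},\qquad \beta_h=\frac{2}{3^h-1}.$$
All results concern points that are chosen without knowing the weights or terminals and that guarantee fewer than $ck$ links for every $k$.

1. If the points lie on edges, then $\Omega((n/\log n)^{2+\alpha_h})$ of them may be needed for any constant approximation factor (Theorem 1).
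2. If they may lie anywhere, then $n^{2-\eta}$ may be needed, for any fixed $\eta>0$ (Theorem 2).
3. If the angles are bounded from below, then $n^{2+\beta_h}$ points on edges give factor $1+\varepsilon$. This count omits a factor polynomial in $1/\varepsilon$ and in the logarithms of $n$, the coordinates and the weights (Theorem 3).

The lower bounds use only angles of $45^\circ$ and $90^\circ$, two different weights, and polynomially bounded numbers.

Since $\alpha_1=\beta_1=1$ and $\alpha_2=\beta_2=1/4$, the exponent is exactly $3$ for the $2k-1$ guarantee of [5] and exactly $9/4$ for the $5k-2$ guarantee of [4]. For $c\ge6$ a gap remains; for example, $\alpha_3=1/16$ and $\beta_3=1/13$. For every $c$, however, weight-independent points on edges must exceed by a polynomial factor the near-quadratic number of turn points used in [4].

**Preliminaries.** Let $R$ be a triangulation of a convex polygon, with $n$ vertices whose coordinates are integers of absolute value at most $N$. Unlike [4], we allow collinear vertices. A *weighting* gives each face a weight in $[1,W]$. An edge has the least weight of its incident faces. We write $|p|$ and $\|p\|$ for the Euclidean and weighted lengths of a path $p$. For disjoint closed faces $R_s$ and $R_t$, let $\mathrm{opt}_k$ be the infimum of $\|p\|$ over paths from $R_s$ to $R_t$ with at most $k$ links.

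A *$P$-path* is a polygonal path whose vertices, including its endpoints, belong to the point set $P$. Its links may cross any number of faces. We call $P$ a *$(c,\rho)$-discretization* if, for every weighting, all disjoint faces $R_s,R_t$ and every $k\ge1$, some $P$-path from $R_s$ to $R_t$ has fewer than $ck$ links and weighted length at most $\rho\cdot\mathrm{opt}_k$. It is *edge-restricted* if it lies on the edges of $R$. We identify a nonvertical line $\ell$ with its function $\ell(x)$.

## 2 Lower Bounds on the Number of Steiner Points

Both constructions use a quadtree mesh in the style of Bern, Eppstein and Gilbert [3]. We describe them with dyadic coordinates, which are scaled to integers at the end.

Take a root square whose side $B$ is a power of two, and a finite set of *sites* in it. Each site has a *radius*, which is a power of two and at most 1. Let $w_{\min}$ be the least radius. Split a square of side $s$ into four whenever a site of radius less than $s$ lies within $L_\infty$-distance $3s$ of it. Call the final squares *cells*.

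If a square of side $s$ is split, the same site also splits every square of side at least $2s$ that touches it. Hence touching cells differ in side by a factor of at most two. Join the center of each cell to all cell corners on its boundary. The resulting triangulation has angles $45^\circ$ and $90^\circ$, and $O(\log(B/w_{\min}))$ vertices per site.

Let $l$ be a segment in the root, on a line $\ell$ with slope in $[-1,1]$. The *instance of $l$* gives weight 1 to the cells that meet $l$, called *light*, and weight $W=\lceil 2\rho B/w_{\min}\rceil$ to all others. Its source and target are faces containing the ends of $l$. A path between them is *cheap* if its weighted length is less than $2\rho B$. Since $\|l\|<2B$, every $\rho$-approximate path is cheap.

We say that $\ell$ is *pinned at $x$ with radius $w$* if some site $(x,y)$ of radius $w$ satisfies $|y-\ell(x)|\le w$.

**Lemma 1.** *Let $p$ be a cheap path in the instance of $l$.*

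*(a) If $\ell$ is pinned with radius $w$ at the abscissa $x$ of the right end of $l$, then the target lies in a cell of side at most $w$, and $p$ has no point with abscissa greater than $x+2w$. The symmetric statement holds on the left.*

*(b) Suppose $\ell$ is pinned at $x$ and at $x'>x$, with radii at most $w$. If a link of $p$ meets the vertical lines at $x$ and $x'$, then both its ends are within vertical distance $12wB/(x'-x)$ of $\ell$.*

*Proof.* The path stays within distance $w_{\min}$ of the light cells, since going farther costs at least $Ww_{\min}$.

Suppose $\ell$ is pinned at $x$ with radius $w$, and a light cell of side $s$ comes within $w_{\min}$ of the vertical line at $x$. The cell contains a point of $\ell$, and this point is within $L_\infty$-distance $s+w_{\min}+w$ of the site. If $s>w$, the cell would have been split. Thus $s\le w$, which gives (a).

It also follows that $p$ meets this vertical line only within distance $4w$ of $(x,\ell(x))$. In (b), the difference between the link and $\ell$ is therefore an affine function of absolute value at most $4w$ at both $x$ and $x'$. Its slope is at most $8w/(x'-x)$ in absolute value, and (b) follows. ∎

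**A lower bound for points on edges.** We make the light cells widen in $h$ steps toward each end of $l$. To skip a step, a path needs a very accurate Steiner point near that end, and the position of the end will be random. Each step uses a lattice of lines with many common points above fractions of small denominator, as in Erdős's example for point-line incidences.

Let $\tau$ be a large power of two. Constants may depend on $h$ and $\rho$. Define
$$e_0=0,\quad e_{j+1}=1+(2+h-j)e_j,\quad Q_j=\tau^{e_j},\quad m=Q_h^2 .$$
Unrolling the recurrence gives $e_h=1+3+3\cdot4+\dots+3\cdot4\cdots(h+1)=1/\alpha_h$, so $\tau^2=m^{\alpha_h}$. For $0\le j<h$, let $A_j=\tau^{(h-j)e_{j+1}+1}$ and $G_j=A_jA_{j+1}\cdots A_{h-1}$. Let $G_h=1$. Downward induction on $j$ gives the first identity below, and the second follows from it:
$$G_jQ_j^{2+h-j}=m\quad(j\le h),\qquad\quad G_jQ_{j+1}=m\tau\quad(j<h).\tag{1}$$

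Put $K=m^5$ and $w_h=1/K$. For $j=h-1,\dots,0$, put $s_j=w_{j+1}/K$ and $w_j=s_j^2/K$. Our lines are
$$\ell(x)=\sum_{i=0}^{h-1}s_i(a_ix+b_i),\qquad a_i,b_i\in\{1,\dots,A_i\}.$$
The *$j$-truncation* $\ell^{(j)}$ keeps the terms with $i\ge j$, so $\ell^{(h)}=0$. For large $\tau$, all slopes lie in $[0,1]$, and $|\ell-\ell^{(j)}|\le w_j$ on any fixed bounded interval. For $j<h$ there are $G_j^2$ different $j$-truncations, and their slopes and intercepts are multiples of $s_j$.

Let $\lambda=16(h+1)$ and $X=6\lambda+3$. For $0\le j\le h$, a *$j$-fence* is a fraction $r/q\in[-X,X]$ with $1\le q\le Q_j$. For each $j$-fence $x$ and each line $\ell$, create a site $(x,\ell^{(j)}(x))$ of radius $w_j$. Every line is then pinned at every $j$-fence with radius $w_j$.

There are $O(Q_j^2)$ $j$-fences. At the fence $r/q$, each integer $a_ir+b_iq$ takes $O(A_iQ_j)$ values, so the fence carries $O(G_jQ_j^{h-j})$ sites. By (1), there are $O(m)$ sites in all.

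The root is $o+[-B/2,B/2]^2$, where $B\ge2X+2$ is a fixed power of two and $o\in[0,1)^2$ is chosen in the next lemma. For $j<h$, the *$j$-grid* is the union of all horizontal, vertical and slope $\pm1$ lines through the points of $o+(w_{j+1}/2)\mathbb Z^2$. It contains every edge of the triangulation that lies in a cell of side at least $w_{j+1}$.

**Lemma 2.** *There is an offset $o\in(w_0\mathbb Z)^2$ such that, for each $j<h$, every point of the $j$-grid is within vertical distance $2mw_j$ of at most one $j$-truncation.*

*Proof.* Choose $o$ uniformly from $([0,1)\cap w_0\mathbb Z)^2$. A fixed point is within distance $s_j$ of the $j$-grid with probability $O(s_j/w_{j+1})=O(1/K)$. The $j$-truncations have at most $m^4$ crossing points. So for some $o$, and all $j$, these crossing points are farther than $s_j$ from the $j$-grid.

Suppose two $j$-truncations pass within vertical distance $2mw_j$ of a point $z$. They are not parallel, since $4mw_j<s_j$. Their slopes thus differ by at least $s_j$, and they cross within distance $8mw_j/s_j<s_j$ of $z$. Hence $z$ is not on the $j$-grid. ∎

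Let $R$ be the triangulation obtained with this offset. It has $n=O(m\log m)$ vertices. Also $n\ge\sqrt m$, because the sites $(1/q,0)$ with $q\le Q_h$ lie in different cells. Scaling by $2/w_0$ makes the coordinates integers, and $N,W\le n^{O(1)}$.

**Lemma 3.** *Let $P$ be a set of at most $(m\tau)^2/(12h\lambda)$ points on the edges of $R$. There is a segment $l$ in whose instance every cheap $P$-path has at least $2h+1$ links.*

*Proof.* Choose one of our lines $\ell$ and a real $\xi\in[X-2,X-1]$, uniformly and independently. For $0\le j\le h$, put $u_j=\xi-6\lambda/Q_j^2$ and $Z_j=\{(x,y):u_j\le|x|\le\xi\}$. Consider three events.

- (E1) For each $j\le h$, there are $j$-fences $x_j$ and $x_j'$ within distance $\lambda/Q_j^2$ of $\xi-5\lambda/Q_j^2$ and $\xi-2\lambda/Q_j^2$, respectively.
- (E2) For each $j<h$, no $j$-fence is within distance $1/m$ of $[u_{j+1},\xi]$.
- (E3) For each $j<h$, no point of $P\cap Z_{j+1}$ on the $j$-grid is within vertical distance $mw_j$ of $\ell$.

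By Dirichlet's theorem, every real $y$ is within $1/(qQ)$ of a fraction $r/q$ with $1\le q\le Q$. If this distance exceeds $\lambda/Q^2$, then $q<Q/\lambda$. For $y$ uniform modulo 1, that has probability at most $\sum_{q<Q/\lambda}q\cdot2/(qQ)\le2/\lambda$. Thus (E1) fails with probability at most $4(h+1)/\lambda=1/4$.

Event (E2) fails with probability $O(\sum_jQ_j^2/Q_{j+1}^2)=O(\tau^{-2})$.

A fixed point of $P$ on the $j$-grid lies in $Z_{j+1}$ with probability at most $6\lambda/Q_{j+1}^2$. Independently, by Lemma 2, it is within vertical distance $mw_j$ of $\ell$ with probability at most $G_j^{-2}$. By (1), event (E3) fails with probability at most $6h\lambda|P|/(m\tau)^2\le1/2$.

Fix $\ell$ and $\xi$ for which all three events hold. For $j<h$ we have $0<u_j\le x_j<x_j'<u_{j+1}$ and $x_j'-x_j\ge\lambda/Q_j^2$.

A cell of side less than $w_{j+1}$ lies within $L_\infty$-distance $4w_{j+1}<1/m$ of the site that split its parent. That site has radius at most $w_j$, so it lies above a $j$-fence. The fences are symmetric about 0, so by (E2) no such cell meets $Z_{j+1}$. Consequently *all* points of $P\cap Z_{j+1}$ lie on the $j$-grid.

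Let $l$ be the part of $\ell$ over $[-x_h',x_h']$, and let $p$ be a cheap $P$-path. By Lemma 1(a), $p$ stays in the strip $|x|\le\xi$, and its ends lie in the left and right parts of $Z_h$.

Suppose that $p$ has no vertex with abscissa in $(u_j,u_{j+1})$, for some $j<h$. Then one link spans this interval and has an end in $P\cap Z_{j+1}$. By Lemma 1(b), that end is within vertical distance $12w_jBQ_j^2/\lambda\le mw_j$ of $\ell$. This contradicts (E3). The same argument applies to $(-u_{j+1},-u_j)$. Hence $p$ has at least $2h$ interior vertices. ∎

Since $2h+1\ge c$ and $(m\tau)^2=m^{2+\alpha_h}$, we have proved the following.

**Theorem 1.** *Fix an integer $c\ge2$ and a real $\rho\ge1$, and let $h=\lfloor c/2\rfloor$. For infinitely many $n$ there is a triangulation with $n$ vertices, angles $45^\circ$ and $90^\circ$, and $N,W\le n^{O(1)}$, for which every edge-restricted $(c,\rho)$-discretization has $\Omega((n/\log n)^{2+\alpha_h})$ points. This holds even if the guarantee is required only for $k=1$ and weights in $\{1,W\}$.*

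The exponent in Theorem 1 is obtained at $k=1$. Since $\mathrm{opt}_k\le\mathrm{opt}_1$, a superquadratic bound also holds for any single fixed $k$ and any constant link budget. The theorem further applies to rules that place at most $\delta$ points on each edge after inspecting the weights of its incident faces. Taking the union over the four possible patterns gives a weight-independent set of $O(\delta n)$ points.

**A lower bound for arbitrary points.** The preceding construction keeps the edges away from points where many lines meet. If Steiner points may lie anywhere, we need lines that almost meet at each fence, but have no much more accurate meeting point near it.

We start from a fact familiar from sums of transcendental dilates [9]: a box of integer polynomials grows little when it is added to its product with one variable. We then perturb the powers of each variable at a different scale.

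Let $J=2c+3$, and choose $D$ with $(2D-1)/(D+1)>2-\eta$. Let $\Lambda=\{1,\dots,D\}^J$ and let $A$ be a large integer. Constants may depend on $c$, $D$ and $\rho$, and "poly" means $A^{O(1)}$. An integer vector or polynomial is *small* if its entries or coefficients lie in $[-A,A]$. For $a\in\mathbb Z^\Lambda$ and $0\le j\le J$, define
$$\Phi_j(a)=\sum_{t\in\Lambda}a_t\prod_{i\le j}X_i^{t_i}\prod_{i>j}Y_{i,t_i}.$$
The map $\Phi_j$ is linear and injective. Its values are homogeneous of degree one in each *block* $Y_{i,1},\dots,Y_{i,D}$ with $i>j$.

For $1\le j\le J$, let $\mathcal S_j$ be the set of small polynomials in $X_1,\dots,X_j$ of degree at most $D$ in each variable. Let $\mathcal F_j$ consist of the nonzero members of $\mathcal S_j$ and all nonzero polynomials
$$\Phi_j(a)\qquad\text{and}\qquad\Phi_j(a)\Phi_j(b')-\Phi_j(a')\Phi_j(b)$$
with $a,b,a',b'$ small. These are poly many polynomials of bounded degree.

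We assign values $x_j$ and $y_{j,t}$ to the variables, one at a time, each from an interval of length at least $1/$poly. At each step we avoid the poly many values that would make a member of some $\mathcal F_j$ vanish identically in the remaining variables. Thus every value can be a rational with denominator at most poly. The order and the intervals are as follows.

First we choose $x_1,\dots,x_J$. Let $I_1=[1,2]$, and take $x_j$ in the left half of $I_j$. Let $E_j$ be the set of values of $-f/g$ for $f,g\in\mathcal S_j$ with $g\ne0$. It has poly many elements, including $0$ and $x_j$. In the right half of $I_j$, choose an interval $I_{j+1}$ whose length and distance from $E_j$ are at least $1/$poly. For some $\gamma$ with $1/\text{poly}\le\gamma\le1$, we obtain
$$x_{j+1}-x_j\ge\gamma,\qquad \mathrm{dist}([x_{j+1},x_J],E_j)\ge\gamma\qquad(j<J).\tag{2}$$

Next we treat the blocks, in the order $j=J,\dots,1$. When we reach $j$, every member of $\mathcal F_j$ already has a nonzero rational value. Let $\kappa_j$, with $1/\text{poly}\le\kappa_j\le1$, be a lower bound on the absolute values. Let $w_j$ be the largest power of two that is at most $\kappa_j\gamma^2/A^4$ and, if $j<J$, at most $w_{j+1}$. Choose each $y_{j,t}$ within $w_j$ of $x_j^t$.

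Write $\varphi_j(a)$ for the value of $\Phi_j(a)$. For small $a$ we have $|\varphi_j(a)|=O(A)$ and $|\varphi_0(a)-\varphi_j(a)|=O(Aw_j)$. For $a,b\in\{1,\dots,A\}^\Lambda$, put
$$\ell^{(j)}_{a,b}(x)=\bigl(\varphi_j(a)x+\varphi_j(b)\bigr)/A^2,\qquad \ell_{a,b}=\ell^{(0)}_{a,b}.$$
For large $A$, these lines have slopes in $[-1,1]$, and $|\ell_{a,b}-\ell^{(j)}_{a,b}|\le w_j$ on $[-4,4]$.

Take the root $[-4,4]^2$ and the sites $(x_j,\ell_{a,b}^{(j)}(x_j))$ of radius $w_j$. Every $\ell_{a,b}$ is then pinned at each $x_j$ with radius $w_j$. The height of such a site is determined by the polynomial $X_j\Phi_j(a)+\Phi_j(b)$, which has $(D+1)D^{J-1}$ coefficients, all in $[0,2A]$. We add $A$ further sites of radius $w_1$, spaced $1/A$ apart, only to ensure $n\ge A$. The resulting triangulation has
$$n=O\bigl(A^{(D+1)D^{J-1}}\log A\bigr)\tag{3}$$
vertices, and $N,W\le n^{O(1)}$ after scaling.

**Lemma 4.** *Let $1\le j<J$, and let $z$ be a point with abscissa $x\in[x_{j+1},x_J+2w_J]$. For at most $A^{D^{J-1}}$ pairs $(a,b)$ does the line $\ell_{a,b}$ pass within vertical distance $96w_j/\gamma$ of $z$.*

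*Proof.* In this proof, $(a,b)$ and $(a',b')$ denote *differences* of two such pairs, and we omit the subscript of $\Phi_j$ and $\varphi_j$. Every difference is small and satisfies
$$|\varphi(a)x+\varphi(b)|=O(A^2w_j/\gamma)=O(\kappa_j\gamma/A^2).\tag{4}$$
In particular $a=0$ implies $b=0$, since otherwise $|\varphi(b)|\ge\kappa_j$.

We may assume that a nonzero difference $(a,b)$ exists, and we fix one. By (4), $x$ is within $O(\gamma/A^2)$ of $-\varphi(b)/\varphi(a)$. By (2) and $w_J\le\gamma/A^4$, this ratio is not in $E_j$. In particular $b\ne0$.

Write $\Phi(a)=gd$ and $\Phi(b)=fd$, with $f$ and $g$ coprime polynomials over $\mathbb Q$. All these factors are homogeneous in each block. Suppose $g$ contains no $Y$-variable. Then $d$ has degree one in each block, so $f$ contains none either. Take a $Y$-monomial occurring in $d$. Its coefficients in $\Phi(b)$ and $\Phi(a)$ belong to $\mathcal S_j$ and have ratio $f/g$. This puts $-\varphi(b)/\varphi(a)$ in $E_j$, a contradiction. So $g$ contains some variable $Y_{i,r}$.

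Let $(a',b')$ be any difference. Applying (4) to both differences gives
$$|\varphi(a)\varphi(b')-\varphi(a')\varphi(b)|=O(\kappa_j\gamma/A)<\kappa_j .$$
Hence $\Phi(a)\Phi(b')=\Phi(a')\Phi(b)$ as polynomials, and $g$ divides $\Phi(a')$. The quotient $d'$ contains no variable of block $i$.

If $a'_t=0$ for all $t$ with $t_i=r$, then $Y_{i,r}$ does not occur in $gd'$. This forces $d'=0$, and so $a'=b'=0$. The pairs being counted are therefore determined by $D^{J-1}$ entries of their first vector. ∎

**Theorem 2.** *Fix an integer $c\ge2$ and reals $\rho\ge1$ and $\eta>0$. For infinitely many $n$ there is a triangulation with $n$ vertices, angles $45^\circ$ and $90^\circ$, and $N,W\le n^{O(1)}$, for which every $(c,\rho)$-discretization, edge-restricted or not, has at least $n^{2-\eta}$ points.*

*Proof.* There are $A^{2D^J}$ pairs $(a,b)$. Suppose $|P|<A^{(2D-1)D^{J-1}}/J$. Then some pair is not counted in Lemma 4 for any $j$ and any $z\in P$. Let $l$ be the part of its line over $[x_1,x_J]$, and let $p$ be a cheap $P$-path in the instance of $l$.

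By Lemma 1(a), $p$ starts left of $x_2$, ends right of $x_{J-1}$, and never passes $x_J+2w_J$. No link of $p$ spans an interval $[x_{j-1},x_{j+1}]$. Otherwise, by Lemma 1(b) at $x_{j-1}$ and $x_j$, its right end would be within vertical distance $96w_j/\gamma$ of the line.

Thus $p$ has a vertex over each of $(x_2,x_4),(x_4,x_6),\dots,(x_{2c},x_{2c+2})$. It has more than $c$ links, so $P$ fails for $k=1$. The theorem follows from (3) and the choice of $D$. ∎

## 3 Placing the Points: A Snap Rounding Approach

We now show that Theorem 1 is nearly optimal. Assume that all angles of $R$ are at least a constant $\theta>0$. Fix $h\ge1$ and $0<\varepsilon\le1/4$.

We begin with a geometric subdivision of the edges, as in [1, 12]. Let $E=\lceil1/(\varepsilon\sin\theta)\rceil$. The *marks of depth $D$* on an edge $e$ are its endpoints and the points at distance $2^{-i}(1+j/E)|e|$ from an endpoint, for $2\le i\le D$ and $0\le j\le E$. They cut $e$ into *Steiner edges*, of which the two outer ones are *tips*.

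The distance from a point of $e$ to any other edge is at least $\sin\theta$ times its distance to the nearer end of $e$. So every Steiner edge $\sigma\subset e$ other than a tip satisfies
$$|\sigma|\le\varepsilon\cdot\mathrm{dist}(\sigma,e')\qquad\text{for all edges }e'\ne e.\tag{5}$$

We use two depths. The *coarse* marks have the least depth $D$ for which all tips are shorter than $r=\varepsilon/(nNW)$. Let $\mathcal L$ be the set of lines through two coarse marks. Such a line either contains a given vertex or misses it by at least $1/(3NE^24^D)$. The *fine* marks have the least depth for which all tips are shorter than this distance. They include the coarse marks, their number is $M=O(n\varepsilon^{-1}\log(nNW/\varepsilon))$, and $|\mathcal L|\le M^2$. Until the proof of Theorem 3, marks and Steiner edges are the fine ones.

The *gates* of $\ell\in\mathcal L$ are the marks on $\ell$ and the Steiner edges that $\ell$ crosses transversally at an interior point. No gate is a tip. Let $g_1,g_2,\dots$ be the gates in order along $\ell$, and let $q_i=\ell\cap g_i$.

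Rotate the axes so that no two marks share a coordinate. We treat the lines with slope in $[-1,1]$; the others are handled by exchanging the axes. The *range* of a segment is its projection on the $x$-axis. By (5),
$$|g_i|,\ |g_{i+1}|\le\varepsilon|q_iq_{i+1}|,\tag{6}$$
so the gates of a line have disjoint ranges. The *error* of a point is its vertical distance from $\ell$. The *clearance* of a gate is the least error of a mark belonging to it.

**Rounding the lines.** We use a variant of iterated snap rounding [6, 7] in which the tolerance grows from round to round. Let $d_t=4^td_0$ for $0\le t\le T$. Here $d_0$ is smaller than every positive distance between a mark and a line of $\mathcal L$, and $d_T\ge12N$. We can take $T=O(\log(nNW/\varepsilon))$.

For each line $\ell$ we define $x$-monotone polygonal curves $f^0,\dots,f^T$. They all end at the points of $\ell$ on two fixed vertical lines, one on each side of $R$. The curve $f^0$ is $\ell$, subdivided at the marks on it. The interior vertices of $f^t$ are all marks within vertical distance $d_t$ of $f^{t-1}$.

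Vertices persist from one round to the next, so $|f^t-f^{t-1}|\le d_t$. This has three consequences.

- (R1) $|f^t-\ell|\le\frac43d_t$.
- (R2) Every mark of error at most $d_t/2$ is a vertex of $f^t$.
- (R3) A mark that is not a vertex of $f^t$ lies strictly on the same side of $f^t$ as of $\ell$.

A *piece* of $\ell$ is a segment of some $f^t$, labeled with its round $t$. Its *multiplicity* is the number of lines of which it is a piece. Pieces of round 0 have multiplicity one. A piece determines the pieces that replace it in the next round, and hence all its *descendants*. In particular, multiplicity never decreases from a piece to a descendant.

We need Székely's crossing lemma [13]. For an absolute constant $c_0>0$, a multigraph with $v$ vertices, $e$ edges and edge multiplicity at most $m$ either has $e<5vm$ or has at least $c_0e^3/(v^2m)$ crossings in every drawing.

**Lemma 5.** *For $1\le m\le M$, the number $U(m)$ of pairs $(\ell,\nu)$, where $\nu$ is a piece of $\ell$ of multiplicity less than $m$, is $O(TM^2m^{1/3})$.*

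*Proof.* Let $f^t$ and $\bar f^t$ belong to two lines. Suppose $f^t(x)>\bar f^t(x)$, where $(x,y)$ is an interior vertex of $f^t$. This mark is not a vertex of $\bar f^t$, and $y>\bar f^{t-1}(x)-d_t$. Therefore $y>\bar f^{t-1}(x)+d_t$, and
$$f^{t-1}(x)\ge y-d_t>\bar f^{t-1}(x).$$
The same argument works at a vertex of $\bar f^t$, and for the opposite sign.

So a strict sign of $f^t-\bar f^t$ at a breakpoint is inherited from the previous round. Three alternating signs can always be taken at breakpoints. They would thus be inherited from the two lines, which is impossible. Hence the two curves cross properly at most once.

Fix a round. Discard the two outer pieces of each line, and draw one edge for each remaining pair $(\ell,\nu)$ being counted. No piece has a mark in its interior. After slightly separating parallel edges, we obtain a drawing on $M$ vertices with at most $|\mathcal L|^2\le M^4$ crossings. By the crossing lemma it has $O(Mm+M^2m^{1/3})$ edges. Adding the $O(M^2)$ discarded pairs and summing over the rounds gives the bound. ∎

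**Sharing the points.** Steiner points attached to a piece of high multiplicity can serve many lines, and by Lemma 5 there are few other pieces. To balance the two effects, put
$$\tau=M^{\beta_h},\qquad m_0=1,\qquad m_{j+1}=(\tau m_j)^3 .$$
Then $\tau m_j=\tau^{(3^{j+1}-1)/2}$, and so $m_{h-1}=M/\tau$.

**Lemma 6.** *There is a set $P$ of $O(T^2M^2\tau)$ points on edges, containing all marks, with the following property. For every line $\ell$ and gate $g_b$ of $\ell$, there are indices $i_1\le\dots\le i_h=b$ and points $z_j\in P\cap g_{i_j}$ such that:*

*(a) $z_1$ has error zero;*

*(b) for $j<h$, the errors of $z_1,\dots,z_{j+1}$ are at most the clearance of every gate $g_i$ with $i_j<i<b$.*

*The same holds with left and right exchanged.*

*Proof.* We first choose the points for given $\ell$ and $b$, and then count all points ever chosen.

Let $\nu_t$ be the piece of $f^t$ whose range, without its left end, contains the abscissa of $q_b$. These ranges are nested. For $1\le j<h$, let $t_j$ be the last round in which $\nu_t$ has multiplicity less than $m_j$. Let $i_j$ be the first index for which $q_{i_j}$ is not to the left of the range of $\nu_{t_j}$. Both $t_j$ and $i_j$ are nondecreasing in $j$.

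If $i_j<i<b$, then the range of $g_i$ lies strictly inside that of $\nu_{t_j}$. By (R2), the clearance of $g_i$ exceeds $d_{t_j}/2$. Take $z_1=q_{i_1}$. It remains to choose each $z_{j+1}$ on the gate $g=g_{i_{j+1}}$ with error at most $d_{t_j}/2$.

If $g$ is a mark or $t_j=T$, use a mark of $g$. If $j+1<h$ and $t_{j+1}=t_j$, use $z_j$. Otherwise let $\mu=\nu_{t_j+1}$ and $d=4d_{t_j}$, so that the error allowed is $d/8$. The piece $\mu$ has multiplicity at least $m_j$, and its range contains the abscissa of $q=\ell\cap g$. There are two cases.

*Case 1: $|g|\le d$.* Divide $g$ into 32 equal parts, and use the division point nearest to $q$.

*Case 2: $|g|>d$.* We claim that the range of $g$ lies in that of $\mu$. Otherwise an endpoint $v$ of $\mu$ has its abscissa strictly inside the range of $g$. Then $v$ is a mark that does not lie on the edge containing $g$. By (R1), $|vq|\le\sqrt2|g|+2d<4|g|$, contradicting (5).

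The part of $g$ within vertical distance $2d$ of $\mu$ is a segment containing $q$. Divide it into 32 equal parts, and use the division point nearest to $q$. The signed error is affine on this segment, with values in $[-4d,4d]$. So the chosen point has error at most $d/8$. The 33 division points depend only on the pair $(\mu,g)$.

We now count. The marks and the points of Case 1 number $O(M)$. If $h=1$, there are $O(M^3)=O(M^2\tau)$ points $z_1$, and we are done. If $h\ge2$, then $z_1$ is determined by $(\ell,\nu_{t_1})$, which gives at most $U(m_1)=O(TM^2\tau)$ points.

It remains to count the pairs $(\mu,g)$ of Case 2. For a given $\mu$, at most four possible gates share an endpoint with $\mu$. Call a gate *inner* if its range lies strictly inside that of $\mu$. By (R3), all lines having the piece $\mu$ have the same inner gates.

Suppose $j+1<h$. Then $\nu=\nu_{t_{j+1}}$ is $\mu$ or a descendant of $\mu$, and it has multiplicity less than $m_{j+1}$. If $g$ is inner, it is one of the first two inner gates whose ranges are not entirely to the left of the range of $\nu$. So $(\mu,\nu)$ leaves at most six choices for $g$. Each pair $(\mu,\nu)$ belongs to at least $m_j$ lines, and each pair $(\ell,\nu)$ allows at most $T+1$ choices of $\mu$. The number of pairs $(\mu,g)$ is therefore
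$$O\bigl(T\,U(m_{j+1})/m_j\bigr)=O(T^2M^2\tau).$$

Suppose $j+1=h$. In each round, the pieces of one line have $O(M)$ possible gates in total. Each $\mu$ belongs to at least $m_{h-1}$ lines. The number of pairs is thus $O(TM^3/m_{h-1})=O(TM^2\tau)$.

Repeating the construction with left and right exchanged doubles the bound. ∎

**Lemma 7.** *For any gates $g_a$ and $g_b$ of a line of $\mathcal L$, there is a $P$-path from $g_a$ to $g_b$ with at most $2h-1$ links and weighted length at most $(1+2\varepsilon)\|q_aq_b\|$.*

*Proof.* Assume $a\le b$. We find a path that visits $g_a,\dots,g_b$ in order and is straight between consecutive gates. If $b\le a+1$, use one mark of each gate.

Otherwise let $g_o$ have the least clearance among the gates strictly between $g_a$ and $g_b$. Apply Lemma 6 to $g_b$, and let $j$ be the least index with $i_j\ge o$. The error of $z_j$ is at most the clearance of $g_o$. This follows from (a) if $j=1$, and otherwise from (b), since $i_{j-1}<o<b$. Obtain $z'_{j'},\dots,z'_h$ symmetrically from $g_a$.

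The sequence $z'_h,\dots,z'_{j'},z_j,\dots,z_h$ has at most $2h$ points, and its gate indices are nondecreasing from $a$ to $b$. The errors of two consecutive points are at most the clearance of every gate strictly between them. Where several points lie on one gate, keep only one of least error; this preserves the property. Each link now passes weakly between the two ends of every intermediate gate, and so meets it.

The cheapest face containing $q_iq_{i+1}$ also contains $g_i$ and $g_{i+1}$. By (6), the part of the path between these two gates costs at most $(1+2\varepsilon)\|q_iq_{i+1}\|$. Summing over $i$ completes the proof. ∎

Finally, we join the replacements of consecutive links by chords inside faces, as is done in [4] for edge-restricted paths.

**Theorem 3.** *Fix $h\ge1$ and $\theta>0$, and let $0<\varepsilon\le1/4$. Every triangulation with all angles at least $\theta$ has an edge-restricted $(2h,1+\varepsilon)$-discretization of size*
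$$O\bigl(n^{2+\beta_h}\,\varepsilon^{-3}\log^5(nNW/\varepsilon)\bigr).$$

*Proof.* The set $P$ of Lemma 6, taken for both choices of axes, has this size. It suffices to prove factor $1+O(\varepsilon)$ and rescale $\varepsilon$.

Disjoint faces are at distance at least $1/(3N)$, so $nrW=O(\varepsilon\cdot\mathrm{opt}_k)$. Start with a path of at most $k$ links and weighted length at most $(1+\varepsilon)\mathrm{opt}_k$. We first put it in a convenient form.

For each vertex in turn, consider the closed disk of radius $r$ around it. These disks are disjoint. If the first and last links meeting the disk are neither equal nor adjacent, replace the path between its first and last visits by a chord. This adds no links and costs $O(nrW)$ in total. Afterwards each disk meets at most three links. Then trim the path so that it meets $R_s$ and $R_t$ only at its ends.

Link by link, list the vertices of $R$ on the link and the points where it meets an edge not parallel to it. Denote the resulting sequence by $v_1,\dots,v_L$. Between consecutive points, the path stays in the interior of one face or on one edge. We may therefore straighten it there without increasing its cost. The sequence consists of at most $k$ *runs* of collinear points, one for each contributing link.

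Repeatedly delete any one-point run that lies in the relative interior of an edge containing all its neighbors in the sequence. This does not increase the cost, and the ends remain in $R_s$ and $R_t$. Now every $v_i$ in the relative interior of an edge has a neighbor off that edge. In a longer run this holds because the link is transversal to the edge.

Let $\sigma_i$ be $v_i$ itself if it is a coarse mark, and otherwise the coarse Steiner edge containing it. Let $\omega_i$ be the weight of the cheapest face containing $v_i$ and $v_{i+1}$. That face contains $\sigma_i$ and $\sigma_{i+1}$, so any segment from $\sigma_i$ to $\sigma_{i+1}$ costs at most
$$C_i=\omega_i\bigl(|v_iv_{i+1}|+|\sigma_i|+|\sigma_{i+1}|\bigr).$$

Only $O(n)$ of the $\sigma_i$ are tips, and their lengths contribute $O(nrW)$ to $\sum C_i$. Consider any other Steiner edge $\sigma_i$, lying on an edge $e$. By (5), $|\sigma_i|$ is at most $\varepsilon$ times the distance from $v_i$ to each neighbor off $e$, and there is such a neighbor. A segment to a neighbor on $e$ has the weight of $e$, which is at most the weight of the segment to the other neighbor. Hence
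$$\sum_iC_i\le(1+4\varepsilon)\sum_i\|v_iv_{i+1}\|+O(nrW)\le(1+O(\varepsilon))\,\mathrm{opt}_k.\tag{7}$$
In particular, the coarse marks alone suffice when the number of links is unrestricted.

Replace each one-point run $v_i$ by a mark of $\sigma_i$. For a longer run $v_a,\dots,v_b$, move its line as follows. If it contains no coarse mark, translate it until it first contains one. If it then contains only one, rotate it about that mark until it first contains a second. No coarse mark is crossed, so the resulting line $\ell\in\mathcal L$ meets all of $\sigma_a,\dots,\sigma_b$.

Choose $v_i'\in\ell\cap\sigma_i$, taking a mark if $\sigma_i\subset\ell$. The path $v_a',\dots,v_b'$ covers the segment $v_a'v_b'$, so $\|v_a'v_b'\|\le\sum_{a\le i<b}C_i$. Replace this segment using Lemma 7. The new path has at most $2h-1$ links. It starts in $\sigma_a$ and ends in $\sigma_b$, because the fine marks refine the coarse ones.

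Join consecutive replacements by single links. The result is a $P$-path from $R_s$ to $R_t$ with at most $k(2h-1)+(k-1)=2hk-1$ links. Its weighted length is at most $(1+2\varepsilon)\sum_iC_i$, and (7) completes the proof. ∎
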